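# Division of multivariate generalized gamma convolutions: minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized gamma convolution fitted to data is easy to divide: its $t$-th convolution power is obtained by multiplying the Thorin measure by $t$. We determine how accurately this piece can be recovered from $N$ observations of the whole, for every $t\in(0,1)$ and in every dimension, with no assumption on moments, smoothness or Thorin mass. In dimension $d\ge2$, for the Kolmogorov distance over half-spaces, the minimax rate is $N^{-t/2+o(1)}$. The upper bound comes from a Hölder inequality for convolution roots that holds for all self-decomposable laws. In dimension one, and for non-negative linear combinations in any dimension, the rate improves to $N^{-\gamma(t)+o(1)}$, where $\gamma(t)$ is the value of an obstacle problem in the slit plane. This exponent equals $t$ up to a critical value lying strictly between $1/4$ and $1/2$, and never reaches $1/2$. Infinite divisibility alone allows no polynomial rate.

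## 1 Introduction

Generalized gamma convolutions go back to Thorin's proof that the log-Normal law is infinitely divisible [19]. The question came from insurance, where the loss of a year should be the sum of independent losses of shorter periods. Bondesson developed the theory [3] and its multivariate version [4].

The statistical theory is recent. Laverny, Masiello, Maume-Deschamps and Rullière [14] built the first estimator in the multivariate class. Random projections [12] and kernel Stein discrepancies [9] have since given two more. A main reason offered in [14] for working in this class is that a fitted model comes with explicit pieces, and this use is pursued in [13]. The guarantees in [14, 9] are consistency results for the undivided model. They do not say how good the pieces are. Yet taking a root amplifies errors wherever the characteristic function is small, which is where the data say least.

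Related problems have been studied for Lévy processes. Decompounding [6, 8] recovers a finite Lévy measure. Neumann and Reiß [15] and Nickl and Reiß [16] treat infinite Lévy measures under assumptions on moments and on the decay of the characteristic function. Consistent estimators for self-decomposable laws are given in [11]. The classical stability theory of decompositions, surveyed in [7], concerns neighbourhoods of a fixed law and typically gives logarithmic bounds. None of these results is uniform over the Thorin class, whose members may have no moments, and whose characteristic functions may decay arbitrarily slowly or nearly like a Gaussian.

We find the minimax exponents for the division problem over the whole class. The piece of size $t$ of a multivariate generalized gamma convolution can be recovered at the rate $N^{-t/2+o(1)}$, and no faster. For non-negative aggregates of the components, which are the quantities of interest for losses, the exponent is always larger, and for small pieces it doubles. In particular, cutting a univariate loss into $n\ge4$ pieces with accuracy $\delta$ takes between $(c/\delta)^n$ and $(C/\delta)^n$ observations, with absolute constants. All these rates are attained by fitting the model in a suitable distance and then dividing the fit, which justifies the strategy proposed in [14]. The doubling fails for general positive self-decomposable laws. It comes from the analytic continuation of the Laplace exponent to the slit plane.

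Section 2 defines the problem and states the main theorem. Section 3 proves three deterministic stability inequalities. Section 4 constructs the estimators and shows that their rates are optimal. Section 5 concludes. Auxiliary proofs are gathered in Appendix A.

## 2 Divisible classes and their pieces

We start with some notation. The letters $C,c$ denote positive absolute constants that may change from line to line, and subscripts indicate other dependences. For a law $P$ on $\mathbb R$, we write $F_P$ for its distribution function and $\hat P(\xi)=\int e^{-i\xi x}P(dx)$. If $P$ is carried by $\mathbb R_+$, we write $L_P(u)=\int e^{-ux}P(dx)$.

If $\mathbf X$ has law $P$ on $\mathbb R^d$, then $P_{\mathbf c}$ is the law of $\langle\mathbf c,\mathbf X\rangle$. If $P$ is infinitely divisible, its *piece of size $t$* is the convolution power $P^t$. Note that $(P^t)_{\mathbf c}=(P_{\mathbf c})^t$. Finally,
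$$\Omega=\mathbb C\setminus(-\infty,0],\qquad \mathbb H=\{\Re u>0\},\qquad \Gamma=\{|u|=1,\ \Re u\ge0\}.$$

### 2.1 Definitions and first properties

**Definition 2.1.1 (Three classes).**

(i) $\mathcal G_d$ is the Thorin class of laws on $\mathbb R_+^d$ with Laplace transform
$$\exp\Big(-\langle\mathbf b,\mathbf u\rangle-\int\ln(1+\langle\mathbf s,\mathbf u\rangle)\,\nu(d\mathbf s)\Big),$$
where $\mathbf b\in\mathbb R_+^d$ and the Thorin measure $\nu$ on $\mathbb R_+^d$ makes the integral finite.

(ii) $\mathcal S_d$ is the class of self-decomposable laws on $\mathbb R^d$, and $\mathcal S_d^+$ is the subclass carried by $\mathbb R_+^d$.

(iii) $\mathcal I_d^+$ is the class of infinitely divisible laws on $\mathbb R_+^d$.

We have $\mathcal G_d\subset\mathcal S_d^+\subset\mathcal I_d^+$. If $P\in\mathcal S_d$, then $P_{\mathbf c}\in\mathcal S_1$ for every $\mathbf c$. If $P\in\mathcal G_d$ and $\mathbf c\ge\mathbf 0$, then $P_{\mathbf c}\in\mathcal G_1$.

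An infinitely divisible law is in $\mathcal S_1$ exactly when $|x|$ times its Lévy density is non-increasing in $|x|$ on each half-line [18, Corollary 15.11]. Write these two monotone functions as the tails of a measure $\varpi$, and let $\sigma^2$ be the Gaussian variance. Then $\hat P=e^{-\psi}$ with $\psi=a+i\vartheta$, where
$$a(\xi)=\frac{\sigma^2\xi^2}2+\int\operatorname{Cin}(\xi r)\,\varpi(dr),\qquad \vartheta(\xi)=b\xi+\int\Big(\operatorname{Si}(\xi r)-\frac{\xi r}{\max(1,|r|)}\Big)\varpi(dr).$$
Here $\operatorname{Cin}z=\int_0^z\frac{1-\cos v}v\,dv$ and $\operatorname{Si}z=\int_0^z\frac{\sin v}v\,dv$. Put
$$M(\xi)=\sigma^2\xi^2+\int\min(1,\xi^2r^2)\,\varpi(dr).$$
This function is non-decreasing on $\mathbb R_+$ and satisfies $M(2\xi)\le4M(\xi)$. For a function $g$ that is $C^1$ off the origin, put
$$[g]=\sum_{j\ge0}\ \sup_{2^{-j-1}\le|\xi|\le2^{-j}}\big(|\xi g'(\xi)|+|g(\xi)-g(-\xi)|\big).$$

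**Property 2.1.2 (Self-decomposable exponents).** For $P\in\mathcal S_1$, the function $\psi$ is $C^1$ off the origin, and for $\xi>0$:

(i) $0\le\xi a'(\xi)\le2M(\xi)$ and $a(2\xi)-a(\xi)\ge cM(\xi)$;

(ii) $|\xi\vartheta'(\xi)-\vartheta(\xi)|\le CM(\xi)$;

(iii) $[\psi]\le C\,(a(1)+|\vartheta(1)|)$.

*Proof.* See Appendix A. ∎

In particular, $a$ increases to infinity unless $P$ is a Dirac mass.

For $P\in\mathcal G_1$ we have $L_P=e^{-\Psi}$, where $\Psi(u)=bu+\int\ln(1+su)\,\nu(ds)$ is holomorphic on $\Omega$, and $\psi(\xi)=\Psi(i\xi)$. Thus $a(\xi)=\frac12\int\ln(1+s^2\xi^2)\,\nu(ds)$, and $\vartheta(\xi)=b\xi+\int\arctan(s\xi)\,\nu(ds)$ is concave on $\mathbb R_+$. Put
$$D(\xi)=\xi a'(\xi)=\int\frac{s^2\xi^2}{1+s^2\xi^2}\,\nu(ds).$$
Comparing integrands gives, for every compact $K\subset\Omega$,
$$D\le2a,\qquad|\xi\vartheta'-\vartheta|\le CD,\qquad\sup_K|\Psi''|\le C_KD(1).\tag{1}$$

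### 2.2 The division problem

We compare laws on $\mathbb R^d$ through all linear combinations, or through the non-negative ones:
$$\rho(P,Q)=\sup_{\mathbf c\in\mathbb R^d}\|F_{P_{\mathbf c}}-F_{Q_{\mathbf c}}\|_\infty,\qquad\rho_+(P,Q)=\sup_{\mathbf c\in\mathbb R_+^d}\|F_{P_{\mathbf c}}-F_{Q_{\mathbf c}}\|_\infty.$$
For $d=1$, both are the Kolmogorov distance. Given a class $\mathcal C$ and a distance $\varrho$, the minimax risk of division is
$$R_{N,t}(\mathcal C,\varrho)=\inf_{\tilde Q}\ \sup_{P\in\mathcal C}\ \mathbb E\,\varrho(\tilde Q,P^t),$$
where $\tilde Q$ ranges over all estimators based on $N$ independent observations of $P$.

For $u\in\mathbb H$ and $0<s<\infty$, let
$$k(s,u)=\frac2{\ln(1+s^2)}\,\ln\Big(1+\frac{s^2|u|^2}{1+2s\Re u}\Big).$$
With $k(0,u)=2|u|^2$ and $k(\infty,u)=1$, this kernel is continuous on $[0,\infty]\times\mathbb H$. For a finite measure $\mu$ on $[0,\infty]$, of total mass $|\mu|$, put $I_\mu(u)=\int k(s,u)\,\mu(ds)$. If $\mu(ds)=\frac12\ln(1+s^2)\,\nu(ds)$ for a Thorin measure $\nu$, then
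$$|\mu|=a(1),\qquad I_\mu(u)=2\Re\Psi(u)-\Psi(2\Re u).\tag{2}$$
So $e^{I_\mu(u)}=\mathbb E|e^{-uX}|^2/|\mathbb Ee^{-uX}|^2$ measures how many observations a sample mean needs to estimate $L_P(u)$.

**Definition 2.2.1 (The division exponent).** A pair $(\mu,V)$ is *admissible* if $V$ is non-negative and superharmonic on $\Omega$, and $2V+I_\mu\ge1$ on $\mathbb H$. For $0<t\le1$, put
$$\gamma(t)=\inf\{t|\mu|+V(i):(\mu,V)\text{ admissible}\}.$$

**Property 2.2.2 (Phase transition).** The function $\gamma$ is concave, $\gamma(t)\le t$, and $t/2<\gamma(t)<1/2$ for $0<t<1$. There is $t_c\in(1/4,1/2)$ such that $\gamma(t)=t$ if and only if $t\le t_c$.

*Proof.* See Appendix A. ∎

**Theorem 2.2.3 (Minimax rates of division).** Let $0<t<1$ and $d\ge1$. The $o(1)$ terms below refer to $N\to\infty$ with $t$ and $d$ fixed.

(i) $R_{N,t}(\mathcal G_d,\rho_+)=N^{-\gamma(t)+o(1)}$. If $t\le1/4$, then for all $N$,
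$$cN^{-t}\le R_{N,t}(\mathcal G_1,\rho)\le CN^{-t},\qquad cN^{-t}\le R_{N,t}(\mathcal G_d,\rho_+)\le C\Big(\frac{d\ln(eN)}N\Big)^t.$$

(ii) If $d\ge2$, then $R_{N,t}(\mathcal G_d,\rho)=N^{-t/2+o(1)}$. The same rate holds for $\mathcal S_d^+$ and $\mathcal S_d$, for both distances and all $d\ge1$. All these risks are at most $C\big(d\ln^2(eN)/N\big)^{t/2}$.

(iii) $R_{N,t}(\mathcal I_d^+,\rho_+)=N^{-o(1)}$.

### 2.3 Fourier tools

If $g$ is the Fourier transform of an integrable function, let $\|g\|_W$ be the $L_1$ norm of that function. This norm is invariant under translations and dilations of $g$. For $g\in C^1$ supported in an interval $J$, the Cauchy–Schwarz inequality and Plancherel's identity give
$$\|g\|_W\le C\big(\|g\|_\infty+|J|\,\|g'\|_\infty\big).\tag{3}$$
Integration by parts gives, for $f\in C_c^1$ and, in the second case, for laws on $\mathbb R_+$ and $u\in\mathbb H$,
$$\Big|\int f\,(\hat P-\hat Q)\,d\xi\Big|\le2\pi\|\xi f\|_W\,\rho(P,Q),\qquad|L_P(u)-L_Q(u)|\le\frac{|u|}{\Re u}\,\rho(P,Q).\tag{4}$$
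At continuity points $x$, we have the Gil-Pelaez inversion formula, with an improper integral:
$$F_P(x)=\frac12+\frac1\pi\int_0^\infty T_P(\xi)\,d\xi,\qquad T_P(\xi)=\frac{\Im\big(e^{i\xi x}\hat P(\xi)\big)}\xi.\tag{5}$$
All bounds involving $T_P$ below are uniform in $x$.

**Lemma 2.3.1 (High frequencies).** For $P\in\mathcal S_1$ and $0<y<y'$, we have $\big|\int_y^{y'}T_P\big|\le Ce^{-a(y)}$.

**Lemma 2.3.2 (Multipliers).** If $g$ is continuous on $\mathbb R$, is $C^1$ off the origin and vanishes outside $(-1,1)$, then $\|g\|_W\le C[g]$.

Both lemmas are proved in Appendix A. The second is a variant of a criterion of Beurling [2].

## 3 Stability of the division

### 3.1 Self-decomposable laws

**Theorem 3.1.1 (Hölder continuity of roots).** For $P,Q\in\mathcal S_1$, $0<t\le1$ and $\varepsilon=\rho(P,Q)>0$,
$$\rho(P^t,Q^t)\le C\big(\varepsilon\ln(e/\varepsilon)\big)^t.$$

The proof treats the passage from $Q-P$ to $Q^t-P^t$ as a Fourier multiplier on low frequencies. Viewing $1/\hat P$ as a multiplier is an idea of [16, 20], where $\hat P$ is assumed to decay polynomially.

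*Proof.* Put $\ell=\ln(e/\varepsilon)$, and let $\eta<1$ be a small absolute constant, fixed in Step 1. We may assume $\varepsilon\ell<\eta$, so that $P$ and $Q$ are not both Dirac masses. Put $A=\ln(\eta/(\varepsilon\ell))\in(0,\ell)$, and choose $Y$ with $\max(a_P(Y),a_Q(Y))=A$. Let $\Delta=\psi_P-\psi_Q$, so that $\hat Q=\hat Pe^\Delta$. A common translation or dilation of $P$ and $Q$ changes none of the distances.

*Step 1: $|\Delta|<1$ on $[-Y,Y]$.* Otherwise $|\Delta(y)|=1$ for some $0<y\le Y$. Dilate so that $y=1$, and translate so that $\vartheta_P(1)=0$. Then $|\vartheta_Q(1)|\le1$, and Property 2.1.2(iii) gives $|\psi_P'|,|\psi_Q'|\le C\ell$ on $[1/2,1]$.

We have $|e^{\Delta(1)}-1|\ge3-e>1/4$. On an interval $J=[1-c/\ell,1]$, the function $e^\Delta$ stays within $1/8$ of $e^{\Delta(1)}$. Let $f\ge0$ be a fixed smooth bump rescaled to have support $J$. By (4) and (3),
$$\frac c\ell\le\Big|\int f\,(e^\Delta-1)\Big|=\Big|\int fe^{\psi_P}(\hat Q-\hat P)\Big|\le C\varepsilon e^A=\frac{C\eta}\ell.$$
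This is impossible for small $\eta$.

*Step 2: low frequencies.* Now normalize so that $Y=1$ and $\vartheta_P(1)=0$. By Step 1, $|\vartheta_Q(1)|\le1$, so $[\psi_P]+[\Delta]\le C\ell$. Put $y=1-1/(2\ell)$. Let $\kappa$ be smooth, even and non-increasing on $\mathbb R_+$, equal to $1$ on $[0,y]$ and to $0$ on $[1,\infty)$, with $|\kappa'|\le C\ell$. Then
$$\kappa\,(\hat Q^t-\hat P^t)=g\,(\hat Q-\hat P),\qquad g=\kappa\,e^{(1-t)\psi_P}\,\frac{e^{t\Delta}-1}{e^\Delta-1}.$$
As a function of $(\kappa,\psi_P,\Delta)$ in the convex set $[0,1]\times\{\Re z\le A\}\times\{|z|\le1\}$, the last expression has Lipschitz constant at most $Ce^{(1-t)A}$. Hence $[g]\le C\ell e^{(1-t)A}$.

The signed measure with Fourier transform $g(\hat Q-\hat P)$ has mass zero, and its distribution function is bounded by $\|g\|_W\,\varepsilon$. Lemma 2.3.2 and (5) give
$$\Big|\int_0^\infty\kappa\,(T_{Q^t}-T_{P^t})\Big|\le C\varepsilon\ell e^{(1-t)A}\le Ce^{-tA}.$$

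*Step 3: high frequencies.* Both $a_P(1)$ and $a_Q(1)$ are at least $A-1$, so $a_P(y),a_Q(y)\ge A-C$. Apply Lemma 2.3.1 to $P^t$ and to $Q^t$. Since $1-\kappa$ is monotone, the second mean value theorem gives
$$\Big|\int_0^\infty(1-\kappa)(T_{Q^t}-T_{P^t})\Big|\le Ce^{-tA}.$$
We conclude by (5), because $e^{-tA}\le(\varepsilon\ell)^t/\eta$. ∎

### 3.2 Small pieces of a generalized gamma convolution

A sample locates the lower tail of a law more precisely than the Kolmogorov distance records. To use this, put
$$H_\beta(P,Q)=\sup_{\mathbf c\in\mathbb R_+^d}\|F_{P_{\mathbf c}}^\beta-F_{Q_{\mathbf c}}^\beta\|_\infty,\qquad0<\beta\le\tfrac12.$$
Note that $H_\beta\le H_{1/2}^{2\beta}$.

**Theorem 3.2.1 (Stability of small pieces).** There is an absolute constant $\beta<1/2$ such that, for all $P,Q\in\mathcal G_1$ and $0<t\le1/4$,
$$H_\beta(P,Q)\le\varepsilon^\beta\quad\Longrightarrow\quad\rho(P^t,Q^t)\le C\varepsilon^t.$$

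The plan is as follows. The hypothesis controls $\Delta=\Psi_P-\Psi_Q$ on dilates of the lens
$$\Lambda=\{u:|u|^2<\min(1/2,\,2\Re u)\}.$$
Analytic continuation carries this control to the imaginary axis, and we then invert the Fourier transform. The lens appears because, for $u\in\Lambda$ and $0<s<\infty$,
$$|u|^2\big(1+\sqrt{1+s^2}\big)\le|u|^2(2+s)<1+2s\Re u,\qquad\text{so that}\qquad k(s,u)<1.\tag{6}$$

**Lemma 3.2.2 (Harmonic measure of the lens).** There exist $\omega\in(1/2,1)$, a compact convex set $E\subset\Lambda$ containing a real interval, a neighbourhood $U$ of $\Gamma$, and a smooth domain containing $E\cup U$ with compact closure $K\subset\Omega$, such that the following holds. If $f$ is holomorphic on $\Omega$, with $|f|\le\eta$ on $E$, $|f|\le B$ on $K$ and $\eta\le B$, then $|f|\le\eta^\omega B^{1-\omega}$ on $U$.

*Proof.* Let $h_O(u)$ be the probability that planar Brownian motion from $u$ enters $O$ before leaving $\Omega$. The disc $O=\{|u|^2<\Re u/\sqrt2\}$ lies in $\Lambda$. The map $z=1-1/(\sqrt2\,u)$ sends $\Omega\setminus\bar O$ onto $\mathbb H\setminus[1,\infty)$, which $\arcsin$ sends onto a strip. Therefore
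$$h_O(u)=1-\frac2\pi\Re\arcsin z=1-\frac2\pi\arcsin\frac{|z+1|-|z-1|}2.$$
On $\Gamma$ we have $|z-1|=1/\sqrt2$ and $|z+1|\le3/\sqrt2$, so $h_O\ge1/2$. With positive probability the path enters $\Lambda$ and then leaves $\Omega$ without touching $O$. Hence $h_\Lambda>1/2$ on $\Gamma$.

Exhaust $\Lambda$ by compact convex sets $E_n$, and $\Omega$ by relatively compact smooth domains $\Omega_n$. The probability of hitting $E_n$ before leaving $\Omega_n$ is continuous near $\Gamma$ and increases to $h_\Lambda$. For some $n$ it therefore exceeds a constant $\omega>1/2$ near $\Gamma$. The two-constants theorem [17, Section 4.3] concludes. ∎

Next we pass from distribution functions to Laplace transforms. For $p=\Re u>0$ and $0<\tau<1$, put $v_\pm=(1\pm\tau)p/(1-\beta)$. The two Chernoff bounds $F_P(x)\le e^{v_\pm x}L_P(v_\pm)$ give
$$J_P(u):=|u|\int_0^\infty e^{-px}F_P(x)^{1-\beta}dx\le\frac{2|u|}{\tau p}\big(L_P(v_+)L_P(v_-)\big)^{(1-\beta)/2},\tag{7}$$
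because $\int_{\mathbb R}\min_\pm(A_\pm e^{\pm\tau px})\,dx=2\sqrt{A_+A_-}/(\tau p)$.

Moreover $L_P(u)=u\int_0^\infty e^{-ux}F_P\,dx$ and $|F_P-F_Q|\le\beta^{-1}H_\beta\max(F_P,F_Q)^{1-\beta}$. Hence
$$|L_P(u)-L_Q(u)|\le\beta^{-1}H_\beta(P,Q)\,\big(J_P(u)+J_Q(u)\big).\tag{8}$$

**Lemma 3.2.3 (Control on the lens).** There is $\beta<1/2$ with $\beta\omega>1/4$ such that, for all $P\in\mathcal G_1$ and $u\in E$,
$$J_P(u)\le C\,|L_P(u)|\,e^{\beta a(1)-cD(1)}.$$

*Proof.* Consider
$$f(s)=\frac\beta2\ln(1+s^2)+\frac{1-\beta}2\sum_\pm\ln(1+sv_\pm)-\ln|1+su|.$$
The terms linear in $s$ cancel at $0$, and the terms in $\ln s$ cancel at infinity. So $(1+s^{-2})f(s)$ extends to $s\in[0,\infty]$, jointly continuously in $(s,u,\beta,\tau)$.

At $(\beta,\tau)=(1/2,0)$ we have $f(s)=\frac14(1-k(s,u))\ln(1+s^2)$, which is positive by (6). The values of the extension at $0$ and $\infty$ are $\frac14(1-2|u|^2)$ and $\frac12\ln(2p/|u|^2)$, which are also positive on $\Lambda$.

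By compactness we can fix $\tau>0$ and $\beta\in(1/(4\omega),1/2)$ such that $f(s)\ge cs^2/(1+s^2)$ for all $s$ and all $u\in E$. Integrate this against $\nu$ and use (7). The drift cancels since $(1-\beta)(v_++v_-)/2=p$. ∎

This fixes $\beta$. For the rest of the subsection, $P\ne Q$ are in $\mathcal G_1$ and $H_\beta(P,Q)\le\varepsilon^\beta$. Let $\eta_0<1$ be a small absolute constant. We may assume $\varepsilon<\eta_0$, and we define $Y$ by
$$\varepsilon\exp\max(a_P(Y),a_Q(Y))=\eta_0.$$

**Lemma 3.2.4 (Control on half-circles).** For $0<\xi\le Y$ and $u\in\xi\Gamma$,
$$|\Delta(u)|+|u\Delta'(u)|\le\min\big(1,\ C(\varepsilon e^{a_P(\xi)})^{\beta\omega}\big).$$

*Proof.* Dilate so that $\xi=1$. Let $A=\max(a_P(1),a_Q(1))$, and let $D_-\le D_+$ be the numbers $D_P(1)$ and $D_Q(1)$ in increasing order. By (8) and Lemma 3.2.3, on $E$,
$$|L_P-L_Q|\le\eta\,(|L_P|+|L_Q|),\qquad\eta=C(\varepsilon e^A)^\beta e^{-cD_-}.$$
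If $\eta_0$ is small, then $\eta\le1/10$, and so $|e^\Delta-1|\le3\eta$. The set $E$ is connected and $\Delta$ is real at its real points. Hence $|\Delta|\le C\eta$ on $E$.

By the mean value theorem, $|\Delta'|\le C$ at some real point of $E$. The bound on second derivatives in (1) then gives $|\Delta|\le C(1+D_+)$ on $K$. Lemma 3.2.2 and Cauchy's inequality yield
$$|\Delta|+|\Delta'|\le C\eta^\omega(1+D_+)^{1/2}\quad\text{on }\Gamma.$$
Since $D_P(1)-D_Q(1)=\Re(i\Delta'(i))$, this implies $D_+\le2D_-+C$. The factor $e^{-c\omega D_-}$ in $\eta^\omega$ therefore absorbs $(1+D_+)^{1/2}$.

We obtain the bound $C(\varepsilon e^A)^{\beta\omega}$, which is at most $1$ for small $\eta_0$. In particular $A\le a_P(1)+1$, and the lemma follows. ∎

It follows that $a_P(Y),a_Q(Y)\ge\ln(\eta_0/\varepsilon)-1$. By Lemma 2.3.1, for every $t\le1$,
$$\Big|\int_Y^\infty(T_{Q^t}-T_{P^t})\Big|\le C\varepsilon^t.\tag{9}$$
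Below $Y$ we cannot simply integrate absolute values, because $a_P$ may be almost constant over arbitrarily many scales. The next lemma replaces $d\xi/\xi$ by $da_P$.

**Lemma 3.2.5 (Inversion).** Let $t\le1$ and $y\le Y$. Suppose that
$$e^{-ta_P(\xi)}\big(|\Delta(u)|+|u\Delta'(u)|\big)\le w(\xi)\qquad\text{for }0<\xi\le y,\ u\in\xi\Gamma.$$
Then $\big|\int_0^y(T_{Q^t}-T_{P^t})\big|\le CS$, where $S=\sup_{(0,y]}w+\int_0^yw\,da_P$.

*Proof.* We work on $[y_0,y]$, with bounds independent of $y_0>0$. The functions $a,\vartheta,D$ refer to $P$. Put
$$g=e^{t\Delta}-1,\qquad Z(\xi)=e^{-ta(\xi)}g(i\xi),\qquad\phi(\xi)=\xi x-t\vartheta(\xi).$$
The integrand is $\Im(e^{i\phi}Z)/\xi$. Since $|\Delta|\le1$, the hypothesis and (1) give
$$|Z|\le Cw,\qquad|\xi Z'|\le Cw(1+D),\qquad|\phi-\xi\phi'|\le CD,\qquad D\,\frac{d\xi}\xi=da.$$
The function $\phi$ is convex, so it has at most two monotone parts, and
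$$\int\frac{w|\phi|}{1+\phi^2}\frac{d\xi}\xi\le\int\frac{w|\phi'|}{1+\phi^2}\,d\xi+C\int w\,da\le CS.\tag{10}$$
Also $[y_0,y]$ splits into at most five intervals, on each of which either $|\phi|\ge1$ or $|\phi|\le1$.

Where $|\phi|\ge1$, we replace $1/\xi$ by $\phi'/\phi$ at a cost of $C\int w\,da$. On each half-line $|v|\ge1$, the function $e^{iv}/v$ has a primitive bounded by $2/|v|$. Integration by parts bounds what remains by
$$C\sup w+C\int\frac{w(1+D)}{|\phi|}\frac{d\xi}\xi,$$
which is at most $CS$ by (10).

Where $|\phi|\le1$, (10) allows us to replace $e^{i\phi}$ by $1$. Put $G(\xi)=\frac12\int_{-\pi/2}^{\pi/2}g(\xi e^{i\theta})\,d\theta$. Then
$$\xi G'(\xi)=\frac{g(i\xi)-g(-i\xi)}{2i}=\Im g(i\xi).$$
The remaining integral is $\int e^{-ta}\,dG$. Since $e^{-ta}|G|\le Cw$, integration by parts bounds it by $CS$. ∎

*Proof of Theorem 3.2.1.* By Lemma 3.2.4, we may apply Lemma 3.2.5 with $y=Y$ and $w=C\varepsilon^{\beta\omega}e^{(\beta\omega-t)a_P}$. We have $\beta\omega-t\ge\beta\omega-1/4>0$ and $e^{a_P(Y)}\le1/\varepsilon$. Hence $S\le C\varepsilon^t$. Add (9) and use (5). ∎

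### 3.3 Pieces of any size

**Theorem 3.3.1 (Stability with exponent $\gamma$).** For $0<t<1$, $\delta>0$ and $P,Q\in\mathcal G_1$,
$$\rho(P^t,Q^t)\le C_{t,\delta}\,\varepsilon^{\gamma(t)-\delta},\qquad\text{where }\varepsilon=H_{1/2}(P,Q)^2>0.$$

We use two classical facts.

- **Compactness** [10, Theorem 4.1.9]. Let $V_n\le1$ be superharmonic on $\Omega$ and locally uniformly bounded below. A subsequence converges in $L^1_{\rm loc}$ and almost everywhere to a superharmonic $V$. Along it, $\liminf\min_KV_n\ge\min_KV$ for every compact $K\subset\Omega$.
- **Non-thinness** [17, Theorem 3.8.3]. If a superharmonic function dominates a continuous function on a connected set with more than one point, then it does so on the closure of that set, within their common domain.

*Proof.* We may assume that $\varepsilon$ is small. Since $H_\beta\le\varepsilon^\beta$, Subsection 3.2 applies. We claim that, for $\varepsilon$ small enough in terms of $t$ and $\delta$, and for all $\xi\le Y$,
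$$e^{-ta_P(\xi)}\big(|\Delta(u)|+|u\Delta'(u)|\big)\le\varepsilon^{\gamma(t)-\delta/2}\tag{11}$$
holds at $u=i\xi$, and holds on all of $\xi\Gamma$ if $D_P(\xi)\le1$.

The claim proves the theorem. On the initial part of $(0,Y]$ where $D_P\le1$, use Lemma 3.2.5. On the rest, $d\xi/\xi\le da_P$, and we integrate absolute values. Both parts are at most $C\varepsilon^{\gamma(t)-\delta/2}\ln(1/\varepsilon)$. Beyond $Y$, use (9) and $\gamma(t)\le t$.

Suppose that the claim fails along a sequence $(P_n,Q_n,\xi_n)$ with $\varepsilon_n\to0$. Dilate so that $\xi_n=1$, and put $\ell_n=\ln(1/\varepsilon_n)$. The measures $\frac1{2\ell_n}\ln(1+s^2)\,\nu_{P_n}(ds)$ have mass $a_{P_n}(1)/\ell_n\le1$. We may assume that they converge weakly on $[0,\infty]$ to some $\mu$.

By (1) and Lemma 3.2.4, the functions $\Delta_n/\ell_n$ are locally bounded on $\Omega$ and tend to $0$ on $\Gamma$. By Vitali's theorem they tend to $0$ locally uniformly. So, by (2), for both $P_n$ and $Q_n$,
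$$\ell_n^{-1}\big(2\Re\Psi(u)-\Psi(2\Re u)\big)\to I_\mu(u)\quad\text{locally uniformly on }\mathbb H.$$
Apply (7) and (8) with $\beta=1/2$ and $\tau=\ell_n^{-1/2}$. By (1), $L(v_+)L(v_-)$ is at most a constant times $L(2p)^2$, locally uniformly in $u$. We obtain, locally uniformly on $\mathbb H$,
$$|L_{P_n}-L_{Q_n}|\le\varepsilon_n^{(1-I_\mu)/2-o(1)}\big(|L_{P_n}|+|L_{Q_n}|\big).$$
If $I_\mu(u)<1$, then $I_\mu<1$ on the vertical segment joining $u$ to the real axis, where $\Delta_n$ is real. Therefore $|\Delta_n(u)|\le\varepsilon_n^{(1-I_\mu(u))/2-o(1)}$.

Apply compactness to $V_n=\min(1,-\ell_n^{-1}\ln|\Delta_n|)$. The limit $V$ satisfies $V\ge0$ on $\Omega$ and $2V+I_\mu\ge1$ on $\mathbb H$. These inequalities hold almost everywhere, and hence everywhere by the mean value inequality. Thus $t|\mu|+V(i)\ge\gamma(t)$. By lower semicontinuity, $t|\mu|+V>\gamma(t)-\delta/4$ on a closed disc around $i$. The compactness statement and Cauchy's inequality give (11) at $i$ for large $n$.

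If $D_{P_n}(1)\le1$ for infinitely many $n$, then $\mu$ is carried by $\{\infty\}$ and $I_\mu=|\mu|$. By non-thinness, $V\ge(1-|\mu|)/2$ on $\Gamma$. So $t|\mu|+V\ge\min(t,1/2)\ge\gamma(t)$ on $\Gamma$, and the same argument gives (11) on all of $\Gamma$. In both cases we have a contradiction. ∎

## 4 Estimators and their performance

### 4.1 Fitting, then dividing

**Definition 4.1.1 (Divided minimum distance estimator).** Let $\mathbb P_N$ be the empirical law. Given a class $\mathcal C$ and a distance $\varrho$, let $\tilde P\in\mathcal C$ minimize $\varrho(\mathbb P_N,\cdot)$ to within $1/N$. The estimator of $P^t$ is $\tilde P^t$.

A universally measurable choice exists by the Jankov–von Neumann theorem. For $\mathcal C=\mathcal G_d$, the last step multiplies the fitted drift and Thorin measure by $t$. If $P\in\mathcal C$, then
$$\varrho(\tilde P,P)\le2\varrho(\mathbb P_N,P)+1/N.$$

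**Lemma 4.1.2 (Sampling errors).** For every law $P$ on $\mathbb R^d$,
$$\mathbb E\,\rho(\mathbb P_N,P)\le C\sqrt{d/N},\qquad\mathbb E\,H_{1/2}(\mathbb P_N,P)^2\le Cd\ln(eN)/N.$$
If $d=1$ and $\beta<1/2$, then $\mathbb E\,H_\beta(\mathbb P_N,P)\le C_\beta N^{-\beta}$.

*Proof.* See Appendix A. ∎

*Proof of the upper bounds in Theorem 2.2.3.* In each case we apply a stability theorem to the pairs $(\tilde P_{\mathbf c},P_{\mathbf c})$, and then use Jensen's inequality and Lemma 4.1.2.

For (ii), take $\varrho=\rho$ and use Theorem 3.1.1, together with $\varepsilon\ln(e/\varepsilon)\le(\varepsilon+1/N)\ln(eN)$.

For (i), take $\varrho=H_{1/2}$ and use Theorem 3.3.1, or Theorem 3.2.1 when $t\le1/4$. When $d=1$ and $t\le1/4$, the choice $\varrho=H_\beta$ removes the logarithm.

In (iii) the risk is at most $1$. ∎

### 4.2 Explicit unfavourable pairs

We use Le Cam's two-point bound [21, Chapter 2]. Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. If $P,Q\in\mathcal C$ and $h^2(P,Q)\le1/(4N)$, then
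$$R_{N,t}(\mathcal C,\varrho)\ge\varrho(P^t,Q^t)/4.$$
Recall that $(\sqrt f-\sqrt g)^2\le\min\big(|f-g|,(f-g)^2/f\big)$. Adding zero coordinates transfers a lower bound to higher dimensions. In Examples 4.2.2 to 4.2.4, constants may depend on $t$ and on an arbitrary fixed integer $n\ge1$.

**Example 4.2.1 (The bound $cN^{-t}$ in $\mathcal G_1$).** Let $P$ be the standard exponential law. Let $Q=P*G$, where $G$ is the gamma law with shape $1/t$ and mean $r=1/(8N)$. Then $h^2(P,Q)\le2r$. The law $G^t$ is exponential with mean $tr$, so
$$F_{P^t}(tr)-F_{Q^t}(tr)\ge e^{-1}F_{P^t}(tr)\ge e^{-2}(tr)^t\ge cN^{-t}.$$

**Example 4.2.2 (The exponent $t/2$ in $\mathcal G_2$).** For small $r>0$, put
$$\hat P(\xi)=(1+\xi^2)^{-n}\prod_{0\le j\le n,\ j\text{ even}}(1+jr^2\xi^2)^{-\binom nj},$$
and define $Q$ in the same way with odd $j$. Then $\ln(\hat P/\hat Q)=q(r^2\xi^2)$, where
$$q(z)=-\sum_j(-1)^j\binom nj\ln(1+jz)=\int_0^\infty e^{-v}(1-e^{-vz})^n\,\frac{dv}v.$$
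This function is positive for $z>0$ and is $O(z^n)$ near $0$.

On the lines $\Im\xi=\pm1/2$ we get $|\hat P-\hat Q|\le C\min(r,1/|\xi|)^{2n}$. The law $P$ is the convolution of a Laplace law with a centred law of bounded variance, so its density satisfies $f_P(x)\ge ce^{-|x|}$. By Plancherel's identity,
$$h^2(P,Q)\le C\int e^{|x|}(f_P-f_Q)^2\,dx\le Cr^{4n-1}.$$
On $[1/r,2/r]$ we have $\hat P^t-\hat Q^t\ge cr^{2nt}$. Use (4) with $f(\xi)=r\chi(r\xi)$, where $\chi\ge0$ is a bump on $[1,2]$. This gives $\rho(P^t,Q^t)\ge cr^{2nt}$.

Each of $P$ and $Q$ is the law of a difference $U-U'$ of independent finite gamma convolutions. With an independent standard exponential variable $Z$, the vector $\mathbf X=(U+\lambda Z,\,U'+\lambda Z)$ has its law in $\mathcal G_2$. The pair $(X_1-X_2,X_2)$ is within $\mathbb EU'/\lambda$ of $(U-U',\lambda Z)$ in total variation. So, as $\lambda\to\infty$, the Hellinger distance between the two bivariate laws tends to $h(P,Q)$. Their projections on $(1,-1)$ remain $P$ and $Q$. Hence
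$$R_{N,t}(\mathcal G_2,\rho)\ge cN^{-2nt/(4n-1)}.$$

**Example 4.2.3 (The exponent $t/2$ in $\mathcal S_1^+$).** Let $P$ be the gamma law with Lévy density $ne^{-x}/x$. Obtain $Q$ by adding to this density
$$g(x)=c\,r\,\chi(x-2)\sin\frac{x-2}r,$$
where $\chi\ge0$ is an even smooth bump on $[-1,1]$. For small $c$, the function $ne^{-x}+xg(x)$ is decreasing, so $Q\in\mathcal S_1^+$.

As $\int g=0$, we have $L_Q=L_Pe^{L_g}$, where $L_g$ is the Laplace transform of $g$. On the line $\Re u=-1/2$,
$$|L_g(u)|\le Cr\sum_\pm(1+|u\pm i/r|)^{-n-1},\qquad\text{so}\qquad|L_Q-L_P|(u)\le Cr^{n+1}\sum_\pm(1+|u\pm i/r|)^{-1}.$$
The densities agree on $(0,1)$, and $f_P\ge ce^{-x}$ on $[1,\infty)$. Plancherel's identity gives $h^2(P,Q)\le Cr^{2n+2}$.

At $u=1+i/r$, the modulus $|L_g(u)|$ is of exact order $r$. So (4) gives $\rho(P^t,Q^t)\ge cr^{nt+2}$, and
$$R_{N,t}(\mathcal S_1^+,\rho)\ge cN^{-(nt+2)/(2n+2)}.$$

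**Example 4.2.4 (No polynomial rate in $\mathcal I_1^+$).** Write the Taylor polynomial of order $n$ of $\ln z$ at $1$ as $\sum_{j=1}^nc_j(z^j-1)$. Let $P$ and $Q$ have the generating functions
$$\exp\Big(\lambda(z-1)+\sum c_j^+(z^j-1)\Big)\qquad\text{and}\qquad z\exp\Big(\lambda(z-1)+\sum c_j^-(z^j-1)\Big).$$
Their difference is $\big((1-z)e^{\lambda(z-1)/(n+1)}\big)^{n+1}$ times an entire function independent of $\lambda$. By unimodality of the Poisson law, the coefficients of $(1-z)e^{\lambda(z-1)/(n+1)}$ have $\ell_1$ norm $O(\lambda^{-1/2})$. Thus $h^2(P,Q)\le C\lambda^{-(n+1)/2}$.

The piece $P^t$ is carried by $\mathbb N$ and has an atom of mass at least $c\lambda^{-1/2}$, by Chebyshev's inequality. The piece $Q^t$ is carried by $t+\mathbb N$. Hence
$$R_{N,t}(\mathcal I_1^+,\rho)\ge cN^{-1/(n+1)}.$$

Since $n$ is arbitrary, these examples prove all the lower bounds of Theorem 2.2.3 except the one involving $\gamma$.

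### 4.3 Optimality of the exponent $\gamma$

We first discretize the obstacle problem.

**Lemma 4.3.1 (Rational near-minimizers).** Let $0<t<1$ and $\delta>0$. There exist $q>0$, the exponent $\Psi\ne0$ of a finite gamma convolution without drift, and a rational function $B$ of $\sqrt u$ with real coefficients, such that:

(a) $|B(u)|\le\min(1/2,\,|u|^{1/2},\,|u|^{-1/2})$ on $\Omega$;

(b) $|B(u)|\,e^{-\Re\Psi(u)}\le e^{-q/2-\Psi(2\Re u)/2}$ for $\Re u\ge0$;

(c) $|B(i)|\,e^{-t\Re\Psi(i)}\ge e^{-q(\gamma(t)+C\delta)}$.

*Proof.* See Appendix A. ∎

*End of the proof of Theorem 2.2.3.* Fix these objects. Constants now depend on them, and $n\to\infty$.

*Construction of the pair.* By (a), $BB'$ is bounded on $\Omega$. Apply Cauchy's formula to $(B^n)'$ around the slit and integrate from $0$. This gives
$$B(u)^n=-\frac1\pi\int_0^\infty\ln(1+u/r)\,\Im\big[(B^n)'(-r+i0)\big]\,dr.$$
Splitting the integrand by sign, we write $B^n=\Psi_n^+-\Psi_n^-$, where $\Psi_n^\pm$ are exponents of laws in $\mathcal G_1$. The means of these laws are at most $Cn\int_0^\infty|B(-r+i0)|^{n-2}\,dr/r$, which tends to $0$ by (a).

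Let $P$ and $Q$ have the exponents
$$\Psi_P(u)=n\Psi(u)+\sqrt u+\Psi_n^-(u),\qquad\Psi_Q(u)=n\Psi(u)+\sqrt u+\Psi_n^+(u).$$
They belong to $\mathcal G_1$, since the $1/2$-stable law with exponent $\sqrt u$ does.

*The pieces are far apart.* We have $L_{Q^t}=L_{P^t}e^{-tB^n}$. Use (4) at $u=i+1/n$ to get
$$\rho(P^t,Q^t)\ge\frac cn\big(|B(i)|\,e^{-t\Re\Psi(i)}\big)^n.\tag{12}$$

*The laws are close.* By (b), for $\Re u=p\ge0$,
$$|L_P(u)-L_Q(u)|\le2e^{-qn/2-n\Psi(2p)/2}\,e^{-\sqrt{|u|/2}}.$$
Invert the Laplace transform on this line and optimize over $p$. With $\Psi^*(z)=\sup_{v\ge0}(\Psi(v)-vz)$, we get
$$(f_P(x)-f_Q(x))^2\le Ce^{-qn-n\Psi^*(x/n)}.\tag{13}$$
The function $\Psi^*$ is continuous and non-increasing on $(0,\infty)$, and tends to infinity at $0$. Choose $z_0$ with $\Psi^*(z_0)\ge q$, and $z_1>\max(z_0,\Psi'(0))$.

Let $F_n$ be the distribution function of the law with exponent $n\Psi$. The stable density is at least $cx^{-3/2}$ on $[1,x]$. So, for large $n$,
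$$f_P(x)\ge cx^{-3/2}F_n(x-2).$$
We bound $h^2(P,Q)$ on three ranges.

- The interval $[0,nz_0]$ has mass at most $e^{-qn}$ under both laws, by Chernoff's bound.
- On $[nz_0,nz_1]$, Cramér's theorem gives $F_n(x-2)\ge e^{-n\Psi^*(x/n)-o(n)}$. This is uniform in $x$, because $F_n$ is monotone and $\Psi^*$ is continuous. By (13), the integral of $(f_P-f_Q)^2/f_P$ over this range is at most $e^{-qn+o(n)}$.
- On $[nz_1,\infty)$ we have $f_P(x)\ge cx^{-2}$. On the imaginary axis, (a) and (b) give
$$|(L_P-L_Q)'|\le Cn|B|^{n-2}|L_P|\le Cne^{-qn/2}e^{-\sqrt{|u|/2}}.$$
By Plancherel's identity, $\int x^2(f_P-f_Q)^2\,dx\le Cn^2e^{-qn}$.

Thus $h^2(P,Q)\le e^{-qn+o(n)}$. Take $n=\lceil(1+\delta)q^{-1}\ln N\rceil$. Le Cam's bound, (12) and (c) give
$$R_{N,t}(\mathcal G_1,\rho)\ge N^{-(1+\delta)(\gamma(t)+C\delta)-o(1)},$$
where $C$ is the absolute constant of (c). Let $\delta\to0$. ∎

## 5 Conclusion

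Fitting a generalized gamma convolution and then dividing its Thorin measure attains the minimax exponent, in every dimension and for every size of piece, when the fit is made in the right distance. Self-decomposability makes the rate polynomial. The Thorin structure improves it further for non-negative aggregates, but not for differences of components.

The inequalities of Section 3 are deterministic. When the true law is in the class, they therefore also bound the error on the pieces of a model fitted by any of the methods of [14, 12, 9], in terms of its distance to the data.

Three questions remain open. We have no closed form for $\gamma$ above $t_c$, and we do not know whether $t_c\ge1/3$. The subpolynomial factors in the rates are determined only for $d=1$ and $t\le1/4$. Finally, we have not addressed the efficient computation of the estimators.

## Appendix A Proofs of auxiliary results

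*Proof of Property 2.1.2.* Differentiation under the integral sign gives
$$\xi a'=\sigma^2\xi^2+\int(1-\cos\xi r)\,\varpi(dr),\qquad\xi\vartheta'-\vartheta=\int\big(\sin\xi r-\operatorname{Si}(\xi r)\big)\,\varpi(dr).$$
Points (i) and (ii) follow from $\operatorname{Cin}(2z)-\operatorname{Cin}z\ge c\min(1,z^2)$ and $|\sin z-\operatorname{Si}z|\le C\min(1,z^2)$.

By (ii), $|(\vartheta/\xi)'|\le CM/\xi^2$. So the $j$-th term of $[\psi]$ is at most
$$C2^{-j}|\vartheta(1)|+C\sum_{0\le l\le j}2^{l-j}M(2^{-l}).$$
By (i), $\sum_{l\ge0}M(2^{-l})\le Ca(1)$. This gives (iii). ∎

*Proof of Property 2.2.2.* The function $\gamma$ is an infimum of affine functions, so it is concave. The pair $(\delta_\infty,0)$ gives $\gamma(t)\le t$.

Let $(\mu,V)$ be admissible. By (6), $V\ge(1-|\mu|)_+/2$ on $\Lambda$. By the minimum principle and the proof of Lemma 3.2.2, $V(i)\ge\omega(1-|\mu|)_+/2$. Hence $\gamma(t)=t$ for $t\le\omega/2$, and $\omega/2>1/4$.

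For $|u|\le1$ we have $k\le2$. Non-thinness then gives $V(i)\ge1/2-|\mu|$, so $\gamma(1)\ge1/2$. By concavity, $\gamma(t)>t/2$ on $(0,1)$.

Now fix $t<1$. For $\kappa>0$, the function
$$v(u)=1+2\ln|u|-4\ln|1+\kappa\sqrt u|$$
is harmonic and bounded above on $\Omega$, and $v\le|u|^2$. For small $\kappa$ we have $v(i)>t$. For small $\alpha>0$ the pair $(\alpha\delta_0,\frac12-\alpha v)$ is admissible, and it shows that $\gamma(t)<1/2$.

Finally, $\gamma(t)/t$ is continuous and non-increasing on $(0,1)$. It equals $1$ at $\omega/2$ and is less than $1$ at $1/2$. This gives $t_c$. ∎

*Proof of Lemma 2.3.1.* Put $\phi=\xi x-\vartheta$, so that $T_P=e^{-a}\sin\phi/\xi$. By Property 2.1.2(ii),
$$\frac{\sin\phi}\xi=(\operatorname{Si}\phi)'+O(M/\xi).$$
Use this on the subinterval where $M\le1$. There the first term contributes at most $Ce^{-a(y)}$, since $\operatorname{Si}$ is bounded and $e^{-a}$ is monotone. Where $M>1$, use $|\sin\phi|\le1$. With $a_j=a(2^jy)$, Property 2.1.2(i) bounds the remaining terms by
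$$C\int_y^\infty e^{-a}\min(1,M)\frac{d\xi}\xi\le C\sum_{j\ge0}e^{-a_j}\min(1,a_{j+1}-a_j)\le C\sum_{j\ge0}(e^{-a_j}-e^{-a_{j+1}}).$$
The last sum is at most $e^{-a(y)}$. ∎

*Proof of Lemma 2.3.2.* Let $\chi$ be smooth, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Put $\chi_j(\xi)=\chi(2^j\xi)$ and $g_j=g(2^{-j})$, so that $g_0=0$. Off the origin,
$$g=\sum_{j\ge0}\Big((g-g_j)(\chi_{j-1}-\chi_j)+(g_{j+1}-g_j)\chi_j\Big).$$
Let $w_j$ be the $j$-th term of $[g]$, with $w_{-1}=0$. The $j$-th summand is supported in $|\xi|\le2^{1-j}$. It is bounded by $C(w_{j-1}+w_j)$, and its derivative is bounded by $C2^j(w_{j-1}+w_j)$. Apply (3) and sum. ∎

*Proof of Lemma 4.1.2.* Half-spaces have Vapnik–Chervonenkis dimension $d+1$, which gives the first bound [5, Section 3]. We have $|\sqrt p-\sqrt q|\le|p-q|/\sqrt{\max(p,q)}$. The relative deviation inequalities [5, Theorem 5.1] therefore give
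$$\mathbb P\big(H_{1/2}(\mathbb P_N,P)>r\big)\le8(2N+1)^{d+1}e^{-Nr^2/4},$$
and the second bound follows by integration.

For the third, the quantile transformation reduces us to the uniform empirical distribution function $G_N$. On $[0,1/N]$, the error is at most $G_N(1/N)^\beta+N^{-\beta}$, whose mean is at most $2N^{-\beta}$. On $[x,2x]\cap[0,1]$, it is at most
$$x^{\beta-1}\sup_{0\le z\le\min(2x,1)}|G_N(z)-z|.$$
This has mean at most $Cx^{\beta-1/2}N^{-1/2}$. Indeed, for $x\le1/4$ we apply Doob's inequality to the martingale $(G_N(z)-z)/(1-z)$, and otherwise we use the first bound. Sum over $x=2^j/N$, $j\ge0$. ∎

*Proof of Lemma 4.3.1.* We may take $\delta$ rational. Choose an admissible pair with $t|\mu|+V(i)\le\gamma(t)+\delta$. Replacing $V(u)$ by $\min(V(u),V(\bar u),1/2)$, we may assume that $V$ is bounded and symmetric.

The function $\zeta(u)=\sqrt u/(1+\sqrt u)^2$ satisfies the bound (a). Choose $K=\{\Re u\ge0,\ 1/R\le|u|\le R\}$ with $R>1$ so large that $-2\delta\ln|\zeta|\ge1$ on the rest of the closed half-plane.

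*Discretizing $\mu$.* The kernel $k$ is bounded on $[0,\infty]\times(K\cap\mathbb H)$. It extends continuously to $[0,s_0]\times K$ for every finite $s_0$. Moreover $\liminf_{s\to\infty}k(s,u)\ge1$ uniformly on $K$.

Discard the mass of $\mu$ on $(s_0,\infty)$ for a large $s_0$. Move the atom at infinity to a large finite point, and discretize the rest. Add a small atom if needed. We obtain a non-zero measure $\mu'$, with finite support in $(0,\infty)$, such that $|\mu'|\le|\mu|+\delta$ and $I_{\mu'}\ge I_\mu-\delta/2$ on $K\cap\mathbb H$. By non-thinness, $2V+I_{\mu'}\ge1-\delta/2$ on $K$.

*Discretizing $V$.* The Green function of $\Omega$ is
$$g(u,v)=-\ln\bigg|\frac{\sqrt u-\sqrt v}{\sqrt u+\overline{\sqrt v}}\bigg|.$$
By balayage [1, Section 5.3], $V=\int g(\cdot,v)\,\lambda(dv)$ near $K$, for a finite measure $\lambda$ with compact support in $\Omega$. By monotone convergence and compactness, there is a finite $T$ such that
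$$2\int\min(g(\cdot,v),T)\,\lambda(dv)+I_{\mu'}>1-\delta\quad\text{on }K.$$
If $\lambda\ne0$, approximate it by $|\lambda|$ times the empirical measure of a large sample from $\lambda/|\lambda|$. Almost surely, the integrals of the continuous kernel $\min(g,T)$ converge uniformly on $K$, and those of $g(\pm i,\cdot)$ converge to $V(i)$. Symmetrize under conjugation and round the weights to rationals.

The resulting potential has the form $V'=-q^{-1}\ln|B_0|$, where $B_0$ is a finite Blaschke product in $\sqrt u$ with real coefficients, and we may take $q\delta$ to be a positive integer. If $\lambda=0$, take $B_0=1$. In either case,
$$2V'+I_{\mu'}\ge1-\delta\quad\text{on }K,\qquad V'(i)\le V(i)+\delta.$$

Put $B=B_0\zeta^{q\delta}$, and let $\Psi$ have Thorin measure $2q\,\mu'(ds)/\ln(1+s^2)$. Then (a) holds. Since $-2\delta\ln|\zeta|\ge\delta$ everywhere, we have $-2q^{-1}\ln|B|+I_{\mu'}\ge1$ on $K$, and the choice of $R$ gives the same on the rest of the half-plane. By (2), this is (b). The bounds on $|\mu'|$ and $V'(i)$ give (c). ∎
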